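\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sphere}{\mathbb S^{d-1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}

\title{On the Necessity of Rank in Deep Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The attention heads of a transformer usually have rank $r$ well below the dimension $d$.
Amsel, Yehudai and Bruna showed that one layer of such heads is poor at nearest neighbor search, and conjectured that more layers do not help on long contexts.
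We prove a quantitative form of this conjecture that reaches every rank $r\le(1-\delta)d$.
Draw $N\le\exp(d^{c})$ tokens uniformly from the sphere, and ask each to output its nearest neighbor.
One full-rank head does this with vanishing error.
A rank-$r$ transformer of any depth, with arbitrary MLPs, positional encodings and masks, does essentially no better than outputting zero unless its size or Lipschitz constant is $N^{\Omega(1-r/d)}$.
This is tight up to the constant in the exponent, and it separates rank $d/2$ from rank $d$ by $\exp(d^{\Omega(1)})$.
For a single head we find the exact exponent: the best expected attention weight on the nearest neighbor, over nonlinear queries and keys, is $N^{-(1-\rho)/(1+\rho)+o(1)}$ with $\rho=\sqrt{r/d}$.
A linear projection attains it.
\end{abstract}

\section{Introduction}
A transformer compares tokens through inner products of queries and keys.
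The dimension $r$ of these vectors, the rank of the head, is normally a small fraction of the dimension $d$ of the tokens.
The hope behind this design is that many narrow heads, stacked in many layers and combined by MLPs, can do the work of a wide one.

Amsel, Yehudai and Bruna \cite{AYB24} tested this hope on nearest neighbor search, which one full-rank head solves at every context length.
For one attention layer with linear keys, they proved that squared error $\epsilon$ requires roughly $(d/r)^{\Omega(1/\epsilon)}$ heads.
They also showed that a second layer removes the obstacle when there are only two candidates.
They conjectured that no such remedy exists for long contexts.
Their experiments suggested something stronger still: in multi-layer models, even halving the rank is costly.

Both points are out of reach of the one-layer argument.
That argument uses the fact that a head sees only an $r$-dimensional projection of each key.
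After a single MLP this is false, since $r$ real numbers can describe the whole token.
After a few layers, queries and keys depend on the entire context.
Moreover, at $r=d/2$ the bounds of \cite{AYB24} apply only to relative errors of order $1/d$ or less.

In this paper we show that long contexts require nearly full rank at every depth.
We keep the uniform distribution and the squared loss of \cite{AYB24}.
As in their experiments, every token acts as a query.
Our quantitative assumption bounds the size of the network together with its Lipschitz constant.
Remark~\ref{rem:hyp} explains why many queries, and some bound of this kind, are necessary.

\subsection{Our Contributions}
\begin{itemize}
\item In Section~\ref{sec:deep}, we prove that a rank-$r$ transformer of any depth needs size $N^{\Omega(1-r/d)}$ to beat the zero predictor by a constant.
For $r\le0.99d$, polynomial size therefore fails on contexts of polynomial length.
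If only the individual layers are polynomially bounded, long contexts require depth $d^{\Omega(1)}$.
\item In Section~\ref{sec:head}, we prove the inequality behind this result.
However its queries and keys are computed, a rank-$r$ score predicts large inner products no better than a Gaussian variable with correlation $\sqrt{r/d}$.
This gives the exact retrieval exponent of a head.
The main tool is a central limit theorem for inner products of subgaussian vectors.
\item In Section~\ref{sec:upper}, we show that random projections attain this exponent.
One layer of them matches the lower bound for all depths, up to a polynomial.
\end{itemize}

\section{Related Work}
\paragraph{Limitations of low-rank attention}
Bhojanapalli et al.\ \cite{BYR20} observed that rank restricts the attention patterns of a head.
Sanford, Hsu and Telgarsky \cite{SHT23} proved rank separations for one layer.
The closest work is \cite{AYB24}, from which we take the problem, the full-rank construction and the conjecture.
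On the empirical side, Tokui, Yamaguchi and Kobayashi \cite{TYK26} find that wider heads improve long-context retrieval in language models of fixed size, with little effect on short-context tasks.

\paragraph{Lower bounds for deep transformers}
The depth lower bounds of \cite{SHT24} assume a conjecture about parallel computation.
Those of Chen, Peng and Wu \cite{CPW24} are unconditional but use the causal mask.
Both charge for the total amount of communication, so they do not distinguish one wide head from many narrow ones.
Our treatment of depth follows the outline of Rossman's clique lower bound \cite{Ros08}: plant a structure, and show that no part of the computation comes to depend on all of it.
We also use the fact that Lipschitz functions for the maximum norm have small total influence, as in Austin \cite{Aus16}.

\paragraph{Dimension of retrieval models}
Lower bounds on embedding dimension through sign rank or margin \cite{WBNL25,BBKP26,FHV26} require correctness on every specified pair.
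We need to exclude even a polynomially small success probability on random data.
Our inequality has the form of two-set hypercontractivity \cite{OD14}, a tool behind lower bounds for locality-sensitive hashing, but its correlation parameter comes from the rank.
Nonlinear encodings can be powerful here: in other parameter ranges, arithmetic encodings reduce exact inner product search to many instances of very low dimension \cite{Che18,SXY26}.

\paragraph{Decompositions of measures}
Our central limit theorem uses an infinitesimal step of Eldan's stochastic localization \cite{Eld13}.
Using such steps to cancel a quadratic interaction is an idea of Eldan, Koehler and Zeitouni \cite{EKZ22}.
Jiang, Lee and Vempala \cite{JLV20} used localization to study inner products of log-concave vectors.
Our vectors are arbitrary, and we first regularize them by an entropy-penalized decomposition in the spirit of \cite{Eld20}.
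Looking for large structured rectangles in a low-rank matrix is familiar from work on the log-rank conjecture \cite{Lov16}.

\section{Setting and Notations}
The letters $c,C$ denote positive universal constants, which may change between occurrences.
Throughout, $d$ is larger than a universal constant, $r\le d$, and
\[
\lambda=d^{1/1000},\qquad 8\le N\le e^{\lambda},\qquad
\delta=1-\frac rd,\qquad \rho=\sqrt{\frac rd},\qquad \kappa=\frac{1-\rho}{1+\rho}.
\]
Note that $\delta/4\le\kappa\le\delta$ and $2/(1+\rho)=1+\kappa$.
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

\paragraph{Nearest neighbor function}
The input $X=(x_1,\dots,x_N)$ consists of independent uniform points of $\sphere$.
Let $j^*(i)$ be the index $j\ne i$ that maximizes $\ip{x_i,x_j}$.
The error of a model $T$ is
\[
\err(T)=\frac1N\sum_{i=1}^N\E\,\big|T(X)_i-x_{j^*(i)}\big|^2 .
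\]
The zero predictor has error $1$.

\paragraph{Generalized transformers}
Token $i$ has a state $h_i\in\R^m$, where $m\ge d$. Its initial state is a function of $x_i$.
Each of the $L$ layers has $H$ heads.
A head computes a query $q_i\in\R^r$, a key $k_i\in\R^r$ and a value $v_i\in\R^m$ from $h_i$, and returns
\[
o_i=\sum_jA_{ij}v_j,\qquad A_{ij}=\frac{\exp(\ip{q_i,k_j}+p_{ij})}{Z_i},\qquad Z_i=\sum_j\exp(\ip{q_i,k_j}+p_{ij}).
\]
The biases $p_{ij}\in[-\infty,\infty)$ are arbitrary constants, normalized so that $\sum_je^{p_{ij}}=1$.
The next state of token $i$ is a function of $h_i$ and its $H$ head outputs.
The output $T(X)_i$ consists of the first $d$ coordinates of the last state.

We call the embedding, query, key, value and update functions \emph{token maps}.
They may be nonlinear, and may depend on the position, head, layer and $N$.
The model therefore includes MLPs of any width and depth, residual connections, normalization, additive and rotary encodings, and any fixed mask.

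\begin{definition}
A transformer has \textbf{size} at most $S$ if
\begin{enumerate}
\item $L,H,m\le S$;
\item every token map is $S$-Lipschitz and has values of norm at most $S$;
\item every composition of consecutive layers is $S$-Lipschitz for the norm $\max_i|h_i|$.
\end{enumerate}
\end{definition}
Linear maps fit this definition once their argument is projected onto a ball containing all reachable values, which does not change the output.

\section{Low-Rank Separation at Any Depth}\label{sec:deep}
We start from the construction of \cite{AYB24}, with its size made explicit.

\begin{fact}[Full-Rank Approximation]\label{fact:full}
A transformer with one layer, one head of rank $d$, and size $O(d^3)$ has error $O(d^{-3/4})$.
\end{fact}

The head uses the scores $d^3\ip{x_i,x_j}$ and masks the diagonal.
Our main result is that no small network with lower rank comes close.

\begin{theorem}[Low-Rank Lower Bound, Any Depth]\label{thm:deep}
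There are universal constants $c,C>0$ such that the following holds.
If $\delta=1-r/d\ge C/\sqrt{\log N}$, then every rank-$r$ transformer $T$ of size $S\le N^{c\delta}$ satisfies
\[
\err(T)\ge1-Cd^{-1/4}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:deep}.
It applies equally to the farthest neighbor target used in the experiments of \cite{AYB24}.
For fixed $\delta$, size $d^{a}$ fails at context length $d^{O(a/\delta)}$.
At $N=\lfloor e^\lambda\rfloor$ the required size is $\exp(d^{\Omega(1)})$, and this remains true up to $r=d-Cd^{1-1/2000}$.

A deep network may have a Lipschitz constant much larger than those of its layers.
The theorem then gives a lower bound on depth.

\begin{corollary}[Depth Lower Bound]
Let $\delta\ge C/\sqrt{\log N}$.
Suppose that $H$, $m$, and the norms and Lipschitz constants of the token maps are at most $B$.
If $\err(T)\le0.99$, then $L\ge c\delta\log N/\log B$.
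\end{corollary}
\begin{proof}
Moving each state by at most $\epsilon$ moves each score by at most $2B^2\epsilon$, and each head output by at most $5B^3\epsilon$.
So a layer is $6B^5$-Lipschitz, and the size is at most $(6B^5)^L$.
\end{proof}

\begin{remark}[Relation to the conjecture]\label{rem:hyp}
The conjecture in \cite[Section~6]{AYB24} is informal, and is phrased for one query with no bound on size.
Neither feature can be kept in our model.
With one query $y$, a first layer can copy $y$ to all tokens, a token map can compute $\ip{x_j,y}$, and a rank-one head can select the maximum.
With no bound on the token maps, token $j$ can write itself, to any finite precision, into the $j$th block of digits of one real number. A single uniform head then delivers the whole input to every token.
Theorem~\ref{thm:deep} proves the version with many queries and bounded size.
\end{remark}

\paragraph{Proof intuition.}
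Insert two tokens $y$ and $x$ into a random context.
Since the network is Lipschitz, each of them noticeably affects only a few tokens.
The output at $y$ can depend on $x$ only if these two groups overlap, or one attends to the other.
For independent $x$ and $y$, this has probability about $1/N$.

Until the groups meet, the states in one are functions of $y$ and those in the other are functions of $x$.
Their first meeting is therefore decided by a score $\ip{q(y),k(x)}$, where $q$ and $k$ are complicated but have only $r$ coordinates.
It remains to show that such a rare event stays rare when $x$ is the nearest neighbor of $y$.
This is the subject of the next section.

\section{Sharp Separation for a Single Head}\label{sec:head}
In this section queries and keys need not be continuous, and their norms may be as large as $\exp(d^{1/500})$.

\begin{theorem}[Low-Rank Scores and Large Inner Products]\label{thm:key}
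Let $x,y$ be independent and uniform on $\sphere$, and let $z=\sqrt d\,\ip{x,y}$. Let
\[
M=\ip{q(y),k(x)}-\theta(\ell(x),y),
\]
where $q,k:\sphere\to\R^r$ have norm at most $e^{\lambda^2}$, the label $\ell$ takes at most $e^{\lambda^2}$ values, $\theta$ takes values in $[-\infty,\infty]$, and all maps are measurable.
Then for $1\le t\le\lambda$,
\[
\Pr(M\ge1,\ z\ge t)\le e^{Ct}\Big[\big(\Pr(M\ge0)+e^{-t^2/2}\big)\,e^{-t^2/2}\Big]^{1/(1+\rho)} .
\]
\end{theorem}

For comparison, events determined by two Gaussian variables with correlation $\rho$ satisfy $\Pr(E\cap F)\le(\Pr E\,\Pr F)^{1/(1+\rho)}$.
The label is included to handle positional biases.

\begin{corollary}[Retrieval Exponent]\label{cor:head}
Let $y,x_1,\dots,x_N$ be independent and uniform, and let $q,k$ be as above.
The softmax of the scores $\ip{q(y),k(x_j)}$ gives the nearest neighbor of $y$ an expected weight of at most $N^{-\kappa}e^{C\sqrt{\log N}}$.
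\end{corollary}

At $r=d/2$ the exponent is $\kappa=3-2\sqrt2\approx0.17$.
Both statements are proved in Appendix~\ref{app:head}.

\begin{remark}[Low-rank scores need not lose information]
Split $x,y\in\{\pm1\}^d$ into halves. The rank-$d/2$ score
\[
\ip{x'+bx'',\,by'+y''}=\ip{x',y''}+b\ip{x,y}+b^2\ip{x'',y'}
\]
determines $\ip{x,y}$ exactly when $b=3d$.
Theorem~\ref{thm:key} says that information of this kind cannot be extracted by selecting the largest scores.
\end{remark}

\paragraph{Proof intuition.}
We write the law of $(x,y)$ as a mixture of product measures.
In each of them, $(x,k(x))$ and $(y,q(y))$ are subgaussian after normalization, and their covariances are stable under conditioning.
We then show that inner products of such vectors are Gaussian, far into the tails.
So within each product measure, the score and $z$ behave like a Gaussian pair.
Their correlation is at most about $\sqrt{r/d}$, because a matrix of rank $r$ has trace at most $\sqrt r$ times its Frobenius norm.

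The Gaussian approximation is the main step, since the vectors have no independence or log-concavity.
We study the measures $e^{\beta\ip{f(x),g(y)}}a(x)b(y)$ for normalized features $f,g$.
A small random tilt lowers $\beta$, and it lowers the covariance of $f$ and $g$ at the rate that Gaussians would have.
At $\beta=0$ the covariance is zero.
A maximum principle turns these two observations into a formula for the covariance at every $\beta$.

\section{Matching Approximation Using Random Projections}\label{sec:upper}
\begin{theorem}[Low-Rank Upper Bound]\label{thm:upper}
Fix $\alpha\in(0,1)$, let $r=\lfloor\alpha d\rfloor$, and let $d,N\to\infty$.
\begin{enumerate}
\item In the setting of Corollary~\ref{cor:head}, a head with linear queries and keys gives the nearest neighbor expected weight $N^{-\kappa-o(1)}$.
\item A rank-$r$ transformer with one layer and size $N^{\kappa+o(1)}+d^{O(1)}$ has error $o(1)$.
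\end{enumerate}
\end{theorem}

Each head searches in a random $r$-dimensional subspace, and the update map keeps the best candidate. See Appendix~\ref{app:upper}.
Thus nonlinear queries and keys do not improve the exponent of a head.
Together with Theorem~\ref{thm:deep}, this also shows that for $N$ at least a large power of $d$, the smallest size achieving error $1/2$ is $N^{\Theta(1-r/d)}$, whether one layer is allowed or arbitrarily many.

\section{Conclusions and Limitations}
For nearest neighbor search, giving up a fraction $\delta$ of the rank costs a size of $N^{\Theta(\delta)}$.
Depth, MLPs and positional encodings can change only the constant in this exponent.
This accounts for the contrast proposed in \cite{AYB24} between short contexts, where depth helps, and long ones.

Our results are asymptotic. We have not optimized the exponent $1/1000$, and the bounds say nothing at practical dimensions.
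They do not cover ranks as close to full as $d-1$.
The rank is compared with the dimension of the data, which for real data may be far below the width of the model.
Theorem~\ref{thm:deep} also excludes exact hardmax attention, which is not Lipschitz.
It would be interesting to cover that case, and to find the largest $N$ for which linear projections remain optimal.

\appendix

\section{Proofs from Section~\ref{sec:deep}}\label{app:deep}
This appendix uses Theorem~\ref{thm:key}, which is proved independently in Appendix~\ref{app:head}.

\subsection{Inner Products on the Sphere and Proof of Fact~\ref{fact:full}}
For uniform $x\in\sphere$ we use two standard facts.
First, $\E\exp(\ip{w,\sqrt d\,x})\le e^{|w|^2/2}$ for all $w$.
So for a unit vector $y$, the variable $z=\sqrt d\ip{x,y}$ satisfies $\Pr(z\ge s)\le e^{-s^2/2}$ for $s\ge0$.
Second, the density of $z$ is proportional to $(1-s^2/d)^{(d-3)/2}$, and is within constant factors of the standard normal density for $|s|\le d^{1/4}$.

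Let $z^*\ge z^{**}$ be the two largest of $N$ or $N-1$ independent copies of $z$, and put $t=\sqrt{2\log N}-1$. Then
\begin{equation}\label{eq:sphere}
Ne^{-t^2/2}=e^{t+1/2},\qquad
\Pr(z^*<t)\le e^{-ce^t/t}\le\frac CN,\qquad
\Pr\Big(z^*-z^{**}\le\frac1d\Big)\le Cd^{-3/4}.
\end{equation}
For the last bound, condition on $z^{**}=s$. Then $z^*$ is a copy of $z$ conditioned to exceed $s$.
If $s\le d^{1/4}/2$, it is below $s+1/d$ with probability at most $Cd^{1/4}/d$.
Larger $s$ occur with probability at most $Ne^{-\sqrt d/8}$.

When $z^*-z^{**}>1/d$, the scores $d^3\ip{x_i,x_j}$ put weight at least $1-Ne^{-d}$ on the nearest neighbor.
Taking $v_j=x_j$ proves Fact~\ref{fact:full}.

\subsection{Influences of Lipschitz Functions}
Let $X^{(j)}$ be $X$ with its $j$th token resampled.
Lipschitz constants of functions of $X$ refer to the distance $\max_i|x_i-x_i'|$.

\begin{lemma}\label{lem:influence}
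Let $\phi$ be a real function and $u$ a vector function of $X$. Suppose both are $\Lambda$-Lipschitz, and that the norm and dimension of $u$ are at most $\Lambda$.
For $0<\epsilon\le1$,
\[
\sum_j\Pr\big(\phi(X)\ge\epsilon,\ |u(X)-u(X^{(j)})|\ge\epsilon\big)\le\frac{16\Lambda^3}{\epsilon^2}\Pr\big(\phi(X)\ge\epsilon/2\big).
\]
\end{lemma}
\begin{proof}
Let $f$ be real and $\Lambda'$-Lipschitz.
The resampled token can be written $x_j\cos s+w\sin s$, with $s\in[0,\pi]$ and $w$ a uniform unit tangent vector at $x_j$.
For every fixed $s$ this point is uniform.
Integrating along the arc gives $\E|f(X)-f(X^{(j)})|\le\pi\E|\nabla_jf|$.
All tokens can be moved at unit speed simultaneously, so $\sum_j|\nabla_jf|\le\Lambda'$ almost everywhere.
Also $\nabla f=0$ almost everywhere on $\{f=0\}$. Hence
\begin{equation}\label{eq:poincare}
\sum_j\E|f(X)-f(X^{(j)})|\le\pi\Lambda'\Pr(f\ne0).
\end{equation}
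Let $\chi$ be $2\phi/\epsilon-1$ clipped to $[0,1]$.
On the $j$th event of the lemma $\chi(X)=1$, so
\[
\epsilon\le|(\chi u)(X)-(\chi u)(X^{(j)})|+\Lambda|\chi(X)-\chi(X^{(j)})|.
\]
The function $\chi$ is $2\Lambda/\epsilon$-Lipschitz, and each coordinate of $\chi u$ is $3\Lambda^2/\epsilon$-Lipschitz.
Apply \eqref{eq:poincare} to these functions and use Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}
We may assume $d\le S\le N$.
The \emph{trace} $u_i(X)$ of token $i$ lists all its states, all its head outputs $o_i$, and all its values $\log Z_i$.
Its dimension, norm and Lipschitz constant are at most $S^C$.
Every attention weight is also $S^C$-Lipschitz. Put
\[
t=\sqrt{2\log N}-1,\qquad\gamma=S^{-C_1},\qquad s=\lceil N^{\kappa/8}\rceil,\qquad\epsilon=\gamma/(3s),
\]
where the universal constant $C_1\ge3$ is fixed in Step~3.

Draw $X$ and a uniform ordered pair $a\ne b$ of positions. Call $(X,a,b)$ the \emph{background}.
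Draw two further independent uniform points $y,x$, and let $z=\sqrt d\ip{x,y}$.
We consider four inputs, the corners of a square: $X^{00}=X$; the input $X^{10}$ has $y$ in position $a$; the input $X^{01}$ has $x$ in position $b$; and $X^{11}$ has both.
Superscripts indicate the corner at which a quantity is evaluated.
An \emph{$a$-edge} of the square changes position $a$, and a \emph{$b$-edge} changes position $b$. Define
\[
J_y=\{i:|u_i^{10}-u_i^{00}|\ge\gamma\},\qquad J_x=\{i:|u_i^{01}-u_i^{00}|\ge\gamma\}.
\]
Given the background, $J_y$ depends only on $y$ and $J_x$ only on $x$.
Lemma~\ref{lem:influence} with $\phi=1$ gives $\E|J_y|,\E|J_x|\le S^C$ and $\Pr(a\in J_x)\le S^C/N$.
The variable $z$ is independent of the background together with $y$, and also of the background together with $x$. So
\begin{equation}\label{eq:onesided}
\Pr\big(z\ge t,\text{ and }(|J_y|>s\text{ or }|J_x|>s\text{ or }a\in J_x)\big)\le e^{-t^2/2}S^C/s .
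\end{equation}

\paragraph{Step 1: Collisions are rare.}
A \emph{collision} occurs if there are a corner and tokens $i,j$ such that:
\begin{itemize}
\item $u_i$ changes by at least $\epsilon$ along the $a$-edge at that corner;
\item $u_j$ changes by at least $\epsilon$ along the $b$-edge at that corner;
\item $i=j$, or some head has $\max(A_{ij},A_{ji})\ge\epsilon$ at that corner.
\end{itemize}
We claim that
\begin{equation}\label{eq:collision}
\Pr(\text{collision})\le S^C\epsilon^{-5}/N .
\end{equation}
The law of the square is invariant under its symmetries.
Treat the identity matrix as one more head.
By a union bound, it suffices to consider the corner $00$, one head, and the condition $A_{ij}\ge\epsilon$.

Fix $a,y,i,j$, and apply Lemma~\ref{lem:influence} with $u=u_j$ and $\phi=\min(|u_i^{00}-u_i^{10}|,A_{ij}^{00})$.
This bounds the sum of the probabilities over $b$ by $S^C\epsilon^{-2}\Pr(\phi\ge\epsilon/2)$.
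At most $2/\epsilon$ indices $j$ have $A_{ij}\ge\epsilon/2$.
So the sum over $b$ and $j$ is at most $S^C\epsilon^{-3}\Pr(|u_i^{00}-u_i^{10}|\ge\epsilon/2)$.
Average over $y$ and sum over $a$, using the lemma with $\phi=1$, to get $S^C\epsilon^{-5}$.
Summing over $i$ and dividing by $N(N-1)$ proves \eqref{eq:collision}.

\paragraph{Step 2: Interactions are rare for close pairs.}
For $n,n'\le s$, let $i$ be the $n$th element of $J_y$ and $j$ the $n'$th element of $J_x$.
We define the following scores, all equal to $-\infty$ if $i$ or $j$ does not exist.
The \emph{overlap score} is $+\infty$ if $i=j$ and $-\infty$ otherwise.
For each head and each $e\in\{0,1\}$ there is a score
\begin{equation}\label{eq:score}
M=\ip{q_i^{10},k_j^{0e}}+p_{ij}-\log Z_i^{10}-\log(\gamma/s),
\end{equation}
and its mirror image $\ip{q_j^{01},k_i^{e0}}+p_{ji}-\log Z_j^{01}-\log(\gamma/s)$.
There are at most $5S^2s^2$ scores.
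Given the background, each has the form required by Theorem~\ref{thm:key}, with $j$ as the label.
For mirror images the roles of $x$ and $y$ are exchanged, and the label is $i$.

If there is no collision, then every score is negative.
Indeed, every $a$-edge meets every $b$-edge, so no trace changes by at least $\epsilon$ along edges of both kinds.
For $i\in J_y$, the trace $u_i$ therefore changes by less than $\epsilon$ along both $b$-edges.
Hence it changes by at least $\gamma-2\epsilon\ge\epsilon$ along both $a$-edges.
The symmetric statement holds for $j\in J_x$. In particular $i\ne j$.
Now $u_i^{1e}$ is within $\epsilon$ of $u_i^{10}$, and $u_j^{1e}$ is within $\epsilon$ of $u_j^{0e}$.
If \eqref{eq:score} were nonnegative, we would get
\[
A_{ij}^{1e}\ge(\gamma/s)\exp(-(2S^2+1)\epsilon)\ge\epsilon,
\]
which is a collision at the corner $1e$. Mirror images are treated in the same way.

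Thus \eqref{eq:collision} bounds $\Pr(M\ge0)$ for every score $M$.
Apply Theorem~\ref{thm:key} given the background, and average using Jensen's inequality and \eqref{eq:sphere}:
\[
\Pr(M\ge1,\ z\ge t)\le e^{Ct}S^Cs^5N^{-1-\kappa}.
\]
Let $\mathcal G$ be the event that $|J_y|,|J_x|\le s$, that $a\notin J_x$, and that all scores are below $1$.
With \eqref{eq:onesided}, we obtain
\begin{equation}\label{eq:good}
N\Pr(\mathcal G^c,\ z\ge t)\le e^{Ct}S^C\big(s^{-1}+s^7N^{-\kappa}\big)\le e^{Ct}S^CN^{-\delta/32}\le\frac1S .
\end{equation}
The last inequality holds under the hypotheses of the theorem, for suitable constants there.

\paragraph{Step 3: Without interactions, the computation splits.}
Assume $\mathcal G$. Then $J_y$ and $J_x$ are disjoint.
At each layer, define the \emph{glued state} of token $i$ to be $h_i^{10}$ if $i\in J_y$, $h_i^{01}$ if $i\in J_x$, and $h_i^{00}$ otherwise.
In this step $O(\gamma)$ denotes a quantity of norm at most $S^{C_2}\gamma$, where $C_2$ is universal and independent of $C_1$.
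The initial glued states are within $\gamma$ of the initial states of $X^{11}$.
We show that each layer maps the glued states to within $O(\gamma)$ of the next glued states.

Fix a head and a token $i$, and let $q$ be the query computed from its glued state.
For a corner $\tau$ let $w_j^\tau=\exp(\ip{q,k_j^\tau}+p_{ij})\,(1,v_j^\tau)\in\R^{1+m}$. Put
\[
W^{00}=\sum_jw_j^{00},\qquad
W^{10}=\sum_{j\in J_y}w_j^{10}+\sum_{j\notin J_y}w_j^{00},\qquad
W^{01}=\sum_{j\in J_x}w_j^{01}+\sum_{j\notin J_x}w_j^{00}.
\]
On the glued states, the denominator and numerator of the head are the two parts of $W=W^{10}+W^{01}-W^{00}$.
The keys and values in $W^\tau$ are within $O(\gamma)$ of those at the corner $\tau$.
So whenever $q=q_i^\tau+O(\gamma)$,
\begin{equation}\label{eq:glue}
W^\tau=Z_i^\tau\big((1,o_i^\tau)+O(\gamma)\big).
\end{equation}
There are three cases.
\begin{itemize}
\item If $i\in J_y$, then $q=q_i^{10}$. The difference $W^{01}-W^{00}$ consists of at most $2s$ terms $\pm w_j^{0e}$ with $j\in J_x$. Each $w_j^{0e}$ has first coordinate at most $3(\gamma/s)Z_i^{10}$, since the scores \eqref{eq:score} are below $1$. By \eqref{eq:glue}, the head outputs $o_i^{10}+O(\gamma)$.
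\item If $i\in J_x$, the head outputs $o_i^{01}+O(\gamma)$ by symmetry.
\item Otherwise $u_i^{10}$ and $u_i^{01}$ are within $\gamma$ of $u_i^{00}$. By \eqref{eq:glue}, each of the three sums equals $Z_i^{00}((1,o_i^{00})+O(\gamma))$. So does $W$, and the head outputs $o_i^{00}+O(\gamma)$.
\end{itemize}
The update map is $S$-Lipschitz, which proves the claim about one layer.
The error made at each layer is enlarged by a factor of at most $S$ by all later layers together.
By telescoping, the final states of $X^{11}$ are within $O(\gamma)$ of the final glued states.
Fix $C_1$ large enough. Since $a\notin J_x$, we conclude that
\begin{equation}\label{eq:blind}
|T(X^{11})_a-T(X^{10})_a|\le1/d\qquad\text{on }\mathcal G .
\end{equation}

\paragraph{Step 4: The error.}
Let $\hat T$ be $T$ with each output projected onto the unit ball. This does not increase the error and preserves \eqref{eq:blind}.
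The input $X^{11}$ is uniform and independent of $(a,b)$. Computing $j^*$ in $X^{11}$,
\[
\err(T)\ge1-2(N-1)\,\E\big[\mathbf 1\{j^*(a)=b\}\,\ip{\hat T(X^{11})_a,x}\big].
\]
The vector $\hat T(X^{10})_a$ is independent of $x$, so its inner product with $x$ exceeds $d^{-1/4}$ with probability at most $e^{-\sqrt d/2}$.
Also $(N-1)\Pr(j^*(a)=b)=1$, and $(N-1)\Pr(j^*(a)=b,\ z<t)\le C/N$ by \eqref{eq:sphere}.
With \eqref{eq:good} and \eqref{eq:blind}, this gives
\[
\err(T)\ge1-2\Big(d^{-1/4}+\frac1d+\frac CN+\frac1S+Ne^{-\sqrt d/2}\Big)\ge1-Cd^{-1/4}.
\]
For farthest neighbors, replace $z$ by $-z$. Theorem~\ref{thm:key} still applies because $-x$ is uniform. \qed

\section{Proofs from Section~\ref{sec:head}}\label{app:head}
Section~\ref{sec:subg} collects facts about subgaussian measures.
Section~\ref{sec:clt} proves the central limit theorem for regular measures, and Section~\ref{sec:decomp} decomposes a measure into regular ones.
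Section~\ref{sec:keyproof} combines the two.
In the first three subsections, all measures live on finite sets.

\subsection{Subgaussian Measures}\label{sec:subg}
A vector function $f$ is \emph{$v$-subgaussian} under $\mu$ if $\log\E_\mu e^{\ip{w,f-\E_\mu f}}\le v|w|^2/2$ for all $w$.
This implies $\Cov_\mu f\preceq vI$.
By the Gibbs variational principle, it is equivalent to
\begin{equation}\label{eq:transport}
|\E_{\mu'}f-\E_\mu f|^2\le2v\,\KL(\mu'\|\mu)\qquad\text{for all }\mu'.
\end{equation}

\begin{lemma}\label{lem:perturb}
If $f$ is $v$-subgaussian under $\mu$ and $e^{-\gamma}\mu\le\mu'\le e^\gamma\mu$, then $f$ is $e^{2\gamma}v$-subgaussian under $\mu'$.
\end{lemma}
\begin{proof}
The centered log moment generating function at $w$ equals $\int_0^1(1-s)\operatorname{Var}_{\mu_s}\ip{w,f}\,ds$, where $\mu_s\propto e^{s\ip{w,f}}\mu$.
The corresponding tilts of $\mu'$ satisfy $\mu_s'\le e^{2\gamma}\mu_s$, so each variance grows by at most this factor.
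\end{proof}

\begin{lemma}\label{lem:split}
For every $\mu$, $f$ and $v>0$, there is a finite mixture $\mu=\sum_\tau p_\tau\mu_\tau$ such that $f$ is $v$-subgaussian under each $\mu_\tau$, and
\[
\sum_\tau p_\tau|\E_{\mu_\tau}f-\E_\mu f|^2\ge2v\sum_\tau p_\tau\KL(\mu_\tau\|\mu).
\]
\end{lemma}
\begin{proof}
Maximize the left side minus the right side over finite mixtures.
The maximum exists by compactness and Carath\'eodory's theorem, and the trivial mixture shows it is nonnegative.
Suppose that some $\mu'$ violates \eqref{eq:transport} for a component $\mu_\tau$.
Split that component as $s\mu'+(1-s)\mu''$ for small $s>0$.
The objective changes by $p_\tau s\big(|\E_{\mu'}f-\E_{\mu_\tau}f|^2-2v\KL(\mu'\|\mu_\tau)\big)+O(s^2)>0$, a contradiction.
\end{proof}

\subsection{A Central Limit Theorem for Inner Products}\label{sec:clt}
\begin{definition}
A vector function $F$ is \textbf{$K$-regular} under $\mu$ if it is centered and $K$-subgaussian, and for all $\mu'$,
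\[
\|\Cov_{\mu'}F-\Cov_\mu F\|_*\le K\Big(\sqrt{d\,\KL(\mu'\|\mu)}+\KL(\mu'\|\mu)\Big).
\]
\end{definition}

\begin{lemma}\label{lem:clt}
Let $K=d^{1/50}$ and $D\le2d$.
Let $F(x),G(y)\in\R^D$ be $K$-regular under $\mu_1$ and $\mu_2$ respectively, and let $V=\E_{\mu_1\otimes\mu_2}\ip{F,G}^2/d$.
For all $y$ outside a set of $\mu_2$-measure at most $e^{-K}$,
\[
\Big|\log\E_{x\sim\mu_1}\exp\big(\ip{F(x),G(y)}/\sqrt d\big)-V/2\Big|\le1 .
\]
\end{lemma}
\begin{proof}
Restrict to the supports of $\mu_1,\mu_2$. Put $f=d^{-1/4}F$, $g=d^{-1/4}G$, and
\[
v=4K/\sqrt d,\qquad\epsilon=K^{-3},\qquad\eta=d^{-2/3}.
\]
Then $f$ and $g$ are $v/4$-subgaussian, and $V=\tr(\Cov_{\mu_1}f\,\Cov_{\mu_2}g)\le2K^2$.
A measure on $x$ (or on $y$) will be called subgaussian if $f$ (or $g$) is subgaussian under it.

For $\beta\in[0,1]$, let $\mathcal C_\beta$ be the set of probability measures $\nu(x,y)=e^{\beta\ip{f(x),g(y)}}a(x)b(y)$ with $a,b\ge0$.
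Write $\nu_1,\nu_2$ for the marginals of $\nu$, and define
\begin{align*}
\Gamma(\nu)&=\E_\nu\ip{f,g}-\ip{\E_\nu f,\E_\nu g},&
I(\nu)&=\KL(\nu\|\nu_1\otimes\nu_2),\\
Q(\nu)&=\KL(\nu_1\|\mu_1)+\KL(\nu_2\|\mu_2),&
P(\nu)&=Q(\nu)-\big(|\E_\nu f|^2+|\E_\nu g|^2\big)/v .
\end{align*}
By \eqref{eq:transport}, $Q/2\le P\le Q$. Fix either sign, and let
\[
\Theta(\beta,\nu)=\pm\big(\Gamma(\nu)-\beta V\big)-\epsilon\beta-\epsilon I(\nu)-\eta P(\nu).
\]
Let $\Omega$ be the set of pairs $(\beta,\nu)$ such that $\nu\in\mathcal C_\beta$ and at least one marginal of $\nu$ is $v$-subgaussian.
This set is compact, and $\Theta$ is continuous.
Steps 1--3 show that $\Theta\le0$ on $\Omega$.

\paragraph{Step 1: Splitting a marginal.}
Given $\nu\in\mathcal C_\beta$, write $\nu_1=\sum_\tau p_\tau\nu_1^\tau$ by Lemma~\ref{lem:split}, and put $\nu^\tau(x,y)=\nu_1^\tau(x)\nu(y\mid x)$.
Then $\nu=\sum_\tau p_\tau\nu^\tau$, and each $(\beta,\nu^\tau)$ lies in $\Omega$. Define
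\[
A_1^2=\sum_\tau p_\tau|\E_{\nu^\tau}f-\E_\nu f|^2,\quad
A_2^2=\sum_\tau p_\tau|\E_{\nu^\tau}g-\E_\nu g|^2,\quad
I_n=\sum_\tau p_\tau\KL(\nu_n^\tau\|\nu_n).
\]
Lemma~\ref{lem:split} gives $A_1^2\ge2vI_1$.
On average over $\tau$, passing from $\nu$ to $\nu^\tau$ changes $\Gamma$ by at most $A_1A_2$ in absolute value.
It raises $P$ by $I_1+I_2-(A_1^2+A_2^2)/v$.
It lowers $I$ by $I_2$, by the chain rule, since $\tau$ and $y$ are independent given $x$.

Suppose that $\nu_2$ is $2v$-subgaussian. Then $A_2^2\le4vI_2$, so
\begin{equation}\label{eq:splitgain}
\begin{aligned}
\sum_\tau p_\tau\Theta(\beta,\nu^\tau)-\Theta(\beta,\nu)
&\ge-A_1A_2+(\epsilon-\eta)I_2-\eta I_1+\frac{\eta A_1^2}v\\
&\ge-A_1A_2+\frac{\epsilon A_2^2}{8v}+\frac{\eta A_1^2}{2v}.
\end{aligned}
\end{equation}
This quadratic form is positive definite, because $\epsilon\eta>4v^2$.
So the change is nonnegative.
It is positive if $\nu_1$ is not $v$-subgaussian, for then $I_1>0$ and hence $A_1>0$.
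The same holds with the two sides exchanged.

\paragraph{Step 2: A positive maximum has the right covariances.}
Suppose that $\Theta$ has a positive maximum on $\Omega$, at $(\beta,\nu)$.
Then $\beta>0$, since $\Gamma=0$ on $\mathcal C_0$.
By Step~1, both marginals of $\nu$ are $v$-subgaussian.
So $\Sigma_1=\Cov_\nu f$ and $\Sigma_2=\Cov_\nu g$ have norm at most $v$.
Let $R=\E_\nu|\E_\nu[g\mid x]-\E_\nu g|^2$. By \eqref{eq:transport}, $R\le2vI(\nu)$, and therefore
\[
|\Gamma(\nu)|\le\sqrt{R\tr\Sigma_1}\le8K\sqrt{I(\nu)}\le\epsilon I(\nu)+16K^5 .
\]
As $\Theta>0$, it follows that $Q(\nu)\le36K^5d^{2/3}$.
By regularity, $\Sigma_1$ and $\Sigma_2$ are within $CvK^{5/2}d^{5/6}$ of $\Cov_{\mu_1}f$ and $\Cov_{\mu_2}g$ in nuclear norm. Hence
\begin{equation}\label{eq:stable}
|\tr(\Sigma_1\Sigma_2)-V|\le Cv^2K^{5/2}d^{5/6}\le CK^{9/2}d^{-1/6}=o(\epsilon).
\end{equation}

\paragraph{Step 3: A localization step increases $\Theta$.}
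Let $u=f+g-\E_\nu(f+g)$. For small $h>0$ and uniform $\chi\in\{\pm1\}^D$, define the probability measure
\[
\nu^{h,\chi}\propto\exp\big(\sqrt h\,\ip{\chi,u}-h|u|^2/2\big)\,\nu .
\]
The only term of $|u|^2/2$ that involves both $x$ and $y$ is $\ip{f,g}$. So $\nu^{h,\chi}\in\mathcal C_{\beta-h}$.
Its density with respect to $\nu$ is $1+\sqrt h\ip{\chi,u}+hw_\chi+O(h^{3/2})$, where $\E_\chi w_\chi=0$.
If $\Phi$ is smooth on the probability measures with the same support as $\nu$, then
\[
\E_\chi\Phi(\nu^{h,\chi})=\Phi(\nu)+h\,\mathcal L\Phi+O(h^{3/2}),\qquad
\mathcal L\Phi=\frac12\sum_{j=1}^D\Phi''(\nu)[u_j\nu,u_j\nu].
\]
Let $\Sigma_{12}=\Cov_\nu(f,g)$. Direct differentiation gives
\begin{align*}
\mathcal L\Gamma&=-\ip{\Cov_\nu(f,u),\Cov_\nu(g,u)}_F=-\ip{\Sigma_1+\Sigma_{12},\ \Sigma_2+\Sigma_{12}^\top}_F,\\
\mathcal LI&=\tfrac12\big(\E|u|^2-\E|\E[u\mid x]|^2-\E|\E[u\mid y]|^2\big)
=-\Gamma(\nu)-\tfrac12R-\tfrac12\E|\E[f\mid y]-\E f|^2,\\
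\mathcal LP&\le\tfrac12\big(\E|\E[u\mid x]|^2+\E|\E[u\mid y]|^2\big)\le\E|u|^2\le8dv,
\end{align*}
where all expectations are under $\nu$.
The form of $\nu$ implies
\[
\beta\,\Gamma(\nu)=\KL(\nu\|\nu_1\otimes\nu_2)+\KL(\nu_1\otimes\nu_2\|\nu)\ge0,
\]
so $\mathcal LI\le-R/2$.
Since $\Sigma_{12}=\Cov(f,\E[g\mid x])$, we also have $\|\Sigma_{12}\|_F^2\le vR$.
Using $\|\Sigma_n\|_F\le v\sqrt{2d}$ and $v\le\epsilon/4$,
\[
|\mathcal L\Gamma+\tr(\Sigma_1\Sigma_2)|\le2\sqrt{2dv^3R}+vR\le\frac{\epsilon R}2+\frac{8dv^3}\epsilon .
\]
Therefore the right derivative of $\E_\chi\Theta(\beta-h,\nu^{h,\chi})$ at $h=0$ is
\[
\pm(\mathcal L\Gamma+V)+\epsilon-\epsilon\mathcal LI-\eta\mathcal LP
\ \ge\ \epsilon-|\tr(\Sigma_1\Sigma_2)-V|-\frac{8dv^3}{\epsilon}-8\eta dv .
\]
The last two terms are $O(K^6d^{-1/2})$ and $O(Kd^{-1/6})$, which are $o(\epsilon)$.
By \eqref{eq:stable}, the derivative is positive.

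So for small $h$, some $\chi$ has $\Theta(\beta-h,\nu^{h,\chi})>\Theta(\beta,\nu)$.
By Lemma~\ref{lem:perturb}, the marginals of $\nu^{h,\chi}$ are $2v$-subgaussian when $h$ is small.
Then \eqref{eq:splitgain} produces a point of $\Omega$ at which $\Theta$ is at least as large.
This contradicts maximality, and proves that $\Theta\le0$ on $\Omega$.

\paragraph{Step 4: Integration.}
Let $J(\nu)=\KL(\nu\|\mu_1\otimes\mu_2)=I(\nu)+Q(\nu)$.
By \eqref{eq:transport}, $|\ip{\E_\nu f,\E_\nu g}|\le vQ(\nu)/4$.
Using $\Theta\le0$ for both signs, we get $|\E_\nu\ip{f,g}-\beta V|\le\epsilon(1+2J(\nu))$ on $\Omega$.

Split an arbitrary $\nu\in\mathcal C_\beta$ as in Step~1. Then
\[
2vI_1\le A_1^2\le\sum_\tau p_\tau|\E_{\nu^\tau}f|^2\le\frac v2\big(J(\nu)+I_1\big).
\]
Hence $\sum_\tau p_\tau J(\nu^\tau)=J(\nu)+I_1\le2J(\nu)$, and
\begin{equation}\label{eq:response}
|\E_\nu\ip{f,g}-\beta V|\le\epsilon\big(1+4J(\nu)\big)\qquad\text{for all }\nu\in\mathcal C_\beta .
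\end{equation}

Let $E$ be a set with $\mu_2(E)\ge e^{-K}/2$, and let $\Psi(\beta)=\log\E_{\mu_1\otimes\mu_2}[e^{\beta\ip{f,g}}\mid y\in E]$.
This function is convex with $\Psi(0)=\Psi'(0)=0$.
The tilted measure $\nu\propto e^{\beta\ip{f,g}}\mathbf 1_E(y)\,\mu_1\otimes\mu_2$ lies in $\mathcal C_\beta$. It has $\E_\nu\ip{f,g}=\Psi'$ and
\[
J(\nu)=\beta\Psi'-\Psi-\log\mu_2(E)\le\Psi'+K+1 .
\]
So \eqref{eq:response} gives first $\Psi'\le3K^2$, and then $|\Psi'-\beta V|\le C/K$.
Thus $|\Psi(1)-V/2|<1$.
Consequently, $E$ can be neither the set of $y$ with $\log\E_xe^{\ip{f,g}}>V/2+1$ nor the set with $\log\E_xe^{\ip{f,g}}<V/2-1$.
Both sets have measure less than $e^{-K}/2$.
\end{proof}

\subsection{Decomposition into Regular Measures}\label{sec:decomp}
Put $B=e^{\lambda^2}$ and $\zeta=d^{-3}B^{-2}$.

\begin{lemma}\label{lem:decomp}
Under $\mu_0$, let $X\in\R^d$ be centered and $1$-subgaussian with $|X|\le\sqrt d$.
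Let $k\in\R^r$ satisfy $|k|\le B$, and let $\ell$ be a label with at most $B$ values.
Let $U\succeq0$ be an $r\times r$ matrix with $\|U\|\le2B^2$. Write
\[
\sigma^2(\mu)=\tr(U\Cov_\mu k)+d^{-2},\qquad\Sigma(\mu)=\Cov_\mu\big((X,k)\big)+\zeta I_{d+r}.
\]
Up to a nonnegative remainder of mass at most $e^{-\lambda^2}$, the measure $\mu_0$ is a finite mixture of probability measures $\mu$, under each of which $\ell$ is constant and:
\begin{enumerate}
\item[(a)] $X$ is $(1+1/\lambda)$-subgaussian, and $|\E_\mu X|^2\le d/(4\lambda^2)$;
\item[(b)] $U^{1/2}k$ is $\lambda^6\sigma^2(\mu)/d$-subgaussian;
\item[(c)] if $\|W\Sigma(\mu)W^\top\|\le w$, then $W(X,k)$ is $\lambda^6w$-regular after centering.
\end{enumerate}
\end{lemma}
\begin{proof}
Define the smooth function
\[
\Phi(\mu)=-\frac{|\E_\mu X|^2}{2(1+1/\lambda)}+\frac d{\lambda^6}\log\sigma^2(\mu)+\frac1{\lambda^6}\log\det\Sigma(\mu).
\]
Its last two terms vary by at most $Cd/\lambda^4$ over all $\mu$.

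Treat each label separately, starting with the restriction $\omega$ of $\mu_0$ to that label.
While $\omega$ has mass at least $e^{-2\lambda^2}$, let $\bar\omega$ be its normalization, and let $\mu$ minimize $\KL(\mu\|\bar\omega)+\Phi(\mu)$.
Subtract from $\omega$ the largest multiple of $\mu$ that leaves it nonnegative.
The support of $\omega$ shrinks, so the process ends.
The total mass left over is at most $e^{-\lambda^2}$.

Consider one of the measures $\mu$. Since $\bar\omega\le e^{2\lambda^2}\mu_0$, and $\bar\omega$ is a competitor in the minimization,
\[
\tfrac12|\E_\mu X|^2\le\KL(\mu\|\mu_0)\le\KL(\mu\|\bar\omega)+2\lambda^2\le\frac{|\E_\mu X|^2}{2(1+1/\lambda)}+\frac{Cd}{\lambda^4}.
\]
Thus $|\E_\mu X|^2\le Cd/\lambda^3$, which gives the second half of (a).

Entropy has infinite slope at the boundary, so $\mu$ has the same support as $\bar\omega$ and is a critical point.
Subtracting the first-order terms from the inequality expressing minimality gives, for every $\mu'\ll\mu$,
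\[
\Phi(\mu)+\Phi'(\mu)[\mu'-\mu]-\Phi(\mu')\le\KL(\mu'\|\mu).
\]
Let $\Delta=(\Delta_X,\Delta_k)$ be the change in the mean of $(X,k)$ from $\mu$ to $\mu'$.
The derivative of $\Sigma$ in the direction $\mu'-\mu$ is $\Sigma(\mu')-\Sigma(\mu)+\Delta\Delta^\top$.
Let $\psi(s)=s-1-\log s$, and let $s_i$ be the eigenvalues of $\Sigma(\mu)^{-1/2}\Sigma(\mu')\Sigma(\mu)^{-1/2}$.
The left side above equals
\[
\frac{|\Delta_X|^2}{2(1+1/\lambda)}
+\frac d{\lambda^6}\Big[\frac{\Delta_k^\top U\Delta_k}{\sigma^2(\mu)}+\psi\Big(\frac{\sigma^2(\mu')}{\sigma^2(\mu)}\Big)\Big]
+\frac1{\lambda^6}\Big[\Delta^\top\Sigma(\mu)^{-1}\Delta+\sum_i\psi(s_i)\Big].
\]
Every term is nonnegative, so each is at most $\KL=\KL(\mu'\|\mu)$.
By \eqref{eq:transport}, this proves the subgaussian bounds in (a), (b) and (c).
Finally, $\psi(s)\ge(\sqrt s-1)^2$ gives $|s-1|\le2\sqrt{\psi(s)}+\psi(s)$. Therefore
\[
\|W(\Sigma(\mu')-\Sigma(\mu))W^\top\|_*\le w\sum_i|s_i-1|
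\le w\big(2\sqrt{2d\lambda^6\KL}+\lambda^6\KL\big)\le\lambda^6w\big(\sqrt{d\,\KL}+\KL\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:key}}\label{sec:keyproof}
\paragraph{Step 1: Product measures.}
Partition the sphere into finitely many measurable pieces, on each of which $\ell$ is constant and the point, $q$ and $k$ vary very little.
Let $X,Y$ be the averages of $\sqrt d\,x,\sqrt d\,y$ over their pieces, and from now on let $k,q$ also denote averages over pieces.
For a fine enough partition,
\[
|M-\ip{q,k}+\theta(\ell,y)|\le1/4\ \text{ when $\theta$ is finite},\qquad|z-\ip{X,Y}/\sqrt d|\le1 .
\]
By Jensen's inequality $X$ and $Y$ are $1$-subgaussian.
We identify a measure on pieces with the measure on the sphere that is uniform within each piece.

Apply Lemma~\ref{lem:decomp} to $(Y,q)$, with the zero matrix and a constant label.
For each resulting component $\mu_2$, apply it to $(X,k)$ with the label $\ell$ and the matrix $U=\E_{\mu_2}qq^\top+\zeta I$.
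Up to mass $2e^{-\lambda^2}$, this writes the law of $(x,y)$ as a mixture of products $\mu_1\otimes\mu_2$.

Fix one such product. Denote means by bars, and let $\sigma=\sigma(\mu_1)$, $\Sigma_k=\Cov_{\mu_1}k$ and $\Sigma_q=\Cov_{\mu_2}q$.
Let $\omega$ be an independent standard normal variable. Define
\[
\xi=\frac{\ip{q-\bar q,k-\bar k}+\omega/d}\sigma,\qquad
\xi_0=\frac{\ip{\bar q,k-\bar k}}\sigma,\qquad
z'=\frac{\ip{X-\bar X,Y-\bar Y}}{\sqrt d},
\]
and $u=(\theta(\ell,y)+\frac12-\ip{q,\bar k})/\sigma$.
The label is fixed, so $u\in[-\infty,\infty]$ depends only on $y$. We have
\[
\ip{q,k}-\theta+\frac\omega d-\frac12=\sigma(\xi+\xi_0-u),\qquad
\frac{\ip{X,Y}}{\sqrt d}=z'+\frac{\ip{X,\bar Y}+\ip{\bar X,Y-\bar Y}}{\sqrt d}.
\]
Since $\bar q\bar q^\top\preceq U$, property (b) shows that $\xi_0$ is $\lambda^6/d$-subgaussian.
Over the whole mixture, each of the events
\[
|\omega|>d/4,\qquad|\xi_0|>1,\qquad\ip{X,\bar Y}>\sqrt d,\qquad\ip{\bar X,Y-\bar Y}>\sqrt d
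\]
has probability at most $e^{-\lambda^2}$.
For the third, fix $\mu_2$ and use (a) for $\bar Y$ together with the original law of $X$.
For the fourth, fix both components and use (a) on both sides.
Outside these events,
\begin{equation}\label{eq:sandwich}
M\ge1\ \Rightarrow\ \xi\ge u-1,\qquad
\xi\ge u+1\ \Rightarrow\ M\ge0,\qquad
z\ge t\ \Rightarrow\ z'\ge t-3 .
\end{equation}

\paragraph{Step 2: Second moments.}
Under $\mu_1\otimes\mu_2$, we have $\E\xi^2=1-\E\xi_0^2-\zeta\tr\Sigma_k/\sigma^2$, which lies in $[1-2\lambda^6/d,\,1]$.
By (a), $\E z'^2\le(1+1/\lambda)^2$.
Let $C_k=\Cov(k,X)$ and $C_q=\Cov(q,Y)$ be the $r\times d$ cross-covariances.
Again by (a), $C_kC_k^\top\preceq(1+1/\lambda)\Sigma_k$, and likewise for $q$.
The matrix $C_k^\top C_q$ has rank at most $r$, so
\begin{equation}\label{eq:rank}
\E\,\xi z'=\frac{\tr(C_k^\top C_q)}{\sigma\sqrt d}\le\frac{\sqrt r\,\|C_k^\top C_q\|_F}{\sigma\sqrt d}
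\le\Big(1+\frac1\lambda\Big)\rho\,\frac{\sqrt{\tr(\Sigma_k\Sigma_q)}}\sigma\le\Big(1+\frac1\lambda\Big)\rho .
\end{equation}

\paragraph{Step 3: Exponential moments.}
For integers $0\le a,b\le2\lambda$, put
\[
F=\Big(b(X-\bar X),\ \frac{a\sqrt d}\sigma U^{1/2}(k-\bar k)\Big),\qquad
G=\Big(Y-\bar Y,\ U^{-1/2}(q-\bar q)\Big).
\]
The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks.
So (c) applies to $G$ with $w=4$.
By (b), and since $d\zeta\|U\|/\sigma^2\le2$, it applies to $F$ with $w=3b^2+a^2(\lambda^6+2)\le5\lambda^8$.
Both vectors are therefore $K$-regular, as $K=\lambda^{20}$.

We have $a\xi+bz'=\ip{F,G}/\sqrt d+a\omega/(\sigma d)$.
Call $y$ \emph{typical} if the conclusion of Lemma~\ref{lem:clt} holds for all these $a,b$.
The other $y$ have measure at most $9\lambda^2e^{-K}\le e^{-\lambda^2}$.
For typical $y$, Step~2 shows that $\Psi(a,b)=\log\E[e^{a\xi+bz'}\mid y]$ satisfies
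\begin{equation}\label{eq:mgf}
|\Psi(a,0)-a^2/2|\le2,\qquad
\Psi(a,b)\le1+\Big(1+\frac1\lambda\Big)^2\,\frac{(1+\rho)(a^2+b^2)}2 .
\end{equation}

\paragraph{Step 4: Tails.}
Condition on a typical $y$, and let $w=\min(t,\max(u-1,0))$.
Apply Chernoff's bound with $a=\lfloor w/(1+\rho)\rfloor$ and $b=\lfloor t/(1+\rho)\rfloor$.
By \eqref{eq:mgf} and $t^2/\lambda\le t$,
\begin{equation}\label{eq:uppertail}
\Pr(\xi\ge u-1,\ z'\ge t-3\mid y)\le\exp\Big(-\frac{w^2+t^2}{2(1+\rho)}+Ct\Big).
\end{equation}
Suppose that $w<t$, so that $u+1\le w+2$.
Now take $a=\lceil w\rceil+6$, and tilt the law of $\xi$ by $e^{a\xi-\Psi(a,0)}$.
Under the tilted law, Chernoff's bound and \eqref{eq:mgf} at $a$ and $a\pm4$ show that $|\xi-a|\ge4$ has probability at most $2e^{-4}$.
Undoing the tilt,
\[
\Pr(\xi\ge u+1\mid y)\ge\tfrac12e^{\Psi(a,0)-a(a+4)}\ge e^{-w^2/2-Ct}.
\]
So whether or not $w<t$, we have $e^{-w^2/2}\le e^{Ct}\big(\Pr(\xi\ge u+1\mid y)+e^{-t^2/2}\big)$.
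Insert this into \eqref{eq:uppertail}.
Average over typical $y$ and over the mixture, using Jensen's inequality and \eqref{eq:sandwich}:
\[
\Pr(M\ge1,\ z\ge t)\le Ce^{-\lambda^2}+e^{Ct}\Big[\big(\Pr(M\ge0)+Ce^{-\lambda^2}+e^{-t^2/2}\big)e^{-t^2/2}\Big]^{1/(1+\rho)}.
\]
Since $e^{-\lambda^2}\le e^{-t^2}$, both error terms can be absorbed into $e^{Ct}$. \qed

\subsection{Proof of Corollary~\ref{cor:head}}
Let $A_j$ be the weight of $x_j$, let $z=\sqrt d\ip{x_1,y}$, and let $t=\sqrt{2\log N}-1$.
By symmetry and \eqref{eq:sphere}, the expected weight of the nearest neighbor is at most $C/N+N\,\E[A_1\mathbf 1\{z\ge t\}]$.
For $w\in[1/N,1]$, put
\[
M=\ip{q(y),k(x_1)}-\log\sum_{j\ge2}e^{\ip{q(y),k(x_j)}}-\log w+1 .
\]
If $A_1\ge w$, then $M\ge1$.
If $M\ge0$, then $A_1\ge w/4$, which has probability at most $4/(wN)$.
Theorem~\ref{thm:key}, applied given $x_2,\dots,x_N$, and Jensen's inequality give
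\[
\Pr(A_1\ge w,\ z\ge t)\le e^{Ct}w^{-1}N^{-1-\kappa}.
\]
Integrating over $w$ bounds $\E[A_1\mathbf 1\{z\ge t\}]$ by $e^{-t^2/2}/N+e^{Ct}N^{-1-\kappa}\log N$, as required. \qed

\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}
We prove Theorem~\ref{thm:upper}. Implicit constants may depend on $\alpha$.
Let $t=\sqrt{2\log N}-1$.
Condition on a query $y$ and its nearest neighbor $x^*$.
With probability $1-o(1)$, the value $z^*=\sqrt d\ip{x^*,y}$ lies in $[t,t+3]$; assume that it does.

Let $\Pi$ be a uniformly random orthogonal projection of rank $r$. Put $\rho'=|\Pi y|$ and $z_\Pi(x)=\sqrt d\ip{x,\Pi y}/\rho'$.
Call $\Pi$ \emph{good} if $|\rho'-\rho|\le d^{-1/3}$ and $z_\Pi(x^*)\ge t+4$.
The first condition holds with probability $1-o(1)$, since $\rho'^2$ has mean $\rho^2$ and variance $O(1/d)$.
By rotational symmetry about $y$,
\[
z_\Pi(x^*)=\rho'z^*+\sqrt{1-\rho'^2}\,\sqrt{d-(z^*)^2}\;s,
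\]
where $s$ is a coordinate of a uniform point of $\mathbb S^{d-2}$, independent of $\rho'$.
Given the first condition, the second holds once $\sqrt{d-1}\,s\ge t\sqrt\kappa+O(1)$.
So $\Pi$ is good with probability at least $p=e^{-\kappa t^2/2-O(t)}=N^{-\kappa-o(1)}$.

Fix a good $\Pi$.
The other candidates are independent uniform points, conditioned to be farther from $y$ than $x^*$.
One of them has $z_\Pi\ge t+3$ with probability at most $2Ne^{-(t+3)^2/2}=o(1)$.
Otherwise, the rank-$r$ head with scores $d^2\ip{\Pi y,\Pi x}$ gives $x^*$ weight at least $1-Ne^{-d}$.
Averaging over $\Pi$ proves the first claim.

For the second, take $H=\lceil p^{-1}\log N\rceil$ such heads with independent projections, values $v_j=x_j$, and the diagonal masked.
With probability $1-o(1)$ some projection is good for the query $y=x_i$, and the first good one succeeds as above.
Let the update map average the head outputs $o^1,\dots,o^H$ with weights proportional to $\exp(d^3\ip{y,o^n})$.
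The result $o$ is a convex combination of the other tokens, and
\[
\ip{y,o}\ge\max_n\ip{y,o^n}-d^{-3}\log H\ge\ip{y,x^*}-d^{-2}.
\]
By \eqref{eq:sphere}, with probability $1-o(1)$ every other candidate has inner product at most $\ip{y,x^*}-d^{-3/2}$ with $y$.
Then $x^*$ has coefficient at least $1-d^{-1/2}$ in $o$.
The squared error never exceeds $4$, so its expectation is $o(1)$.
Some fixed choice of projections does at least as well.
The width is $d$, and all norms and Lipschitz constants are $d^{O(1)}$. \qed

\end{document}
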